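# Sensitivity to a Confounded Fraction Controls Diffuse Confounding and Sampling Error, at Any Horizon and without Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

An observational finding can be spurious because a few units are severely confounded, because all units are slightly confounded, or because of sampling error. We show that a sensitivity analysis for the first threat controls the other two. We use the mixture model of Bonvini and Kennedy, with no restriction on which units are confounded and any number of treatment times. The target is the mean outcome under a policy, or a contrast of two policies with disjoint first treatments, such as the average treatment effect. We assume a bounded outcome and atomless baseline covariates, but not positivity.

Our main result is that moving the observed distribution by Hellinger distance $\delta$ moves the curve of sharp bounds by at most $\delta$ along each axis. It follows from a sharp inequality for the Legendre transform of the curve. For contrasts, let $\epsilon_0$ be the confounded fraction needed to explain away the effect. Confounding that carries $\iota$ nats of information can explain away the effect only if $\epsilon_0\le2\sqrt\iota$. Wherever $\epsilon_0$ has an influence function, its efficiency bound is at most one. We also give finite-sample confidence bands in models with finite bracketing numbers. Finally, total variation cannot replace Hellinger distance: for means under deterministic regimes with atomless covariates at every time, the best horizon-free Hölder exponent lies between $3/4$ and $4/5$.

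## 1 Introduction

An observational study can report an effect that is not there for several reasons. Some units may have chosen their treatment on grounds closely tied to their outcomes. Every unit may have been nudged by an unrecorded variable. The distribution of the data may also be poorly estimated, especially when treatment varies over time and few units follow the regime of interest. The first two concerns are usually addressed by different sensitivity models. The third is addressed by a positivity assumption. Without it the efficiency bound can be infinite [Khan and Tamer, 2010], and even with it the bound can grow exponentially in the horizon [Jiang and Li, 2016].

Most sensitivity models let every unit be confounded to a limited degree. The limit may be on an odds ratio [Rosenbaum, 1987] or on an average divergence [Jin et al., 2022; Zhang and Zhao, 2022]. Tan [2023] derives sharp longitudinal bounds under limits of the first kind.

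Bonvini and Kennedy [2022] instead let a fraction $\epsilon$ of the units be arbitrarily confounded, building on Rosenbaum [1987, Section 4] and Horowitz and Manski [1995]. They study one binary treatment under positivity, and they require membership in the confounded group to be conditionally independent of the outcome. They leave unrestricted membership and time-varying or continuous exposures as open problems.

Several papers have developed this idea. Bonvini et al. [2022] apply it to marginal structural models. Duarte [2026] removes the membership restriction in discrete models by polynomial programming, with closed forms for a binary treatment and outcome. Cui and Li [2025] combine a confounded fraction with an odds ratio bound for overlap-weighted effects, and Ma et al. [2026] study adaptation to $\epsilon$ without covariates. In related work, Susmann et al. [2025] obtain estimable bounds without overlap for one unconfounded treatment, and Broderick et al. [2020] approximate the effect of dropping a small fraction of a sample.

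In this paper, we show that the model with unrestricted membership has a property that, to our knowledge, has not been noticed. For bounded outcomes and atomless baseline covariates, any perturbation of the observed distribution of Hellinger size $\delta$ can be offset by declaring a further fraction $\delta$ of units confounded and widening the bounds by $\delta$. The constants do not involve the horizon, the covariates or the propensity scores. Weak confounding of all units is such a perturbation, and so is estimation error. All proofs are in the appendices.

### 1.1 Motivation

Suppose a binary treatment is chosen at each of $T$ visits, and a hidden variable changes its odds by a factor of at most $\Gamma$ each time. Each decision can be represented as made at random with probability $1/\Gamma$. The units whose decisions were all made at random form an unconfounded group of size $\Gamma^{-T}$. This translates $\Gamma$ into a confounded fraction of about $T\log\Gamma$. The translation deteriorates quickly with $T$, and it is unavailable when the odds are controlled only on average.

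A sensitivity analysis, however, needs only *some* small confounded group that would produce the same data and as much bias. That group can be much smaller. For a comparison of always treating with never treating, Theorem 2 shows that the mechanism above can explain away an effect only if the fraction needed to do so is at most $\sqrt{T/8}\,\log\Gamma$.

## 2 The Sensitivity Model

We observe iid copies of $O=(X_1,A_1,\dots,X_T,A_T,Y)\sim P$. All variables take values in standard Borel spaces, so treatments may be discrete or continuous. Write $X_{T+1}=Y$, $H_t=(X_1,A_1,\dots,X_t)$ and $H_t^+=(H_t,A_t)$, with $H_0^+$ trivial. For a finite measure $\nu$, write $\nu(f)=\int f\,d\nu$ and $|\nu|=\nu(1)$.

**Assumption 1 (Consistency and boundedness).** There are a latent variable $U$ and measurable maps such that $X_1=R_0(U)$ and $X_{t+1}=R_t(A_1,\dots,A_t,U)$, with $R_T$ taking values in $[0,1]$.

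**Assumption 2 (Atomless baseline).** The distribution of $X_1$ has no atoms.

Assumption 1 is in force throughout, and $U$ may be taken to be the collection of all potential covariates and outcomes. Assumption 2 is used only where stated. It holds if one baseline covariate is continuous.

A policy $g$ is a sequence of kernels $g_t(da\mid H_t)$. Its outcome $Y^g$ is obtained by drawing treatments from $g$ and feeding them to the maps $R_t$. We consider two targets.

- A **mean** is $\psi=\mathbb E(Y^g)$. We set $B=1$.
- A **contrast** is $\psi=\mathbb E(Y^g-Y^{g'})$, where $g_1\{\mathcal A(x)\mid x\}=1$ and $g_1'\{\mathcal A(x)\mid x\}=0$ for a measurable family of sets $\mathcal A(x)$. We set $B=2$.

Contrasts include the average treatment effect and the effect of always versus never treating.

The model posits a latent indicator $S$ such that
$$
\Pr(S=0)\le\epsilon,\qquad A_t\perp\!\!\!\perp U\mid H_t,\ S=1\quad\text{for all }t. \tag{1}
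$$
Nothing else is assumed about $S$, and positivity is not required in either group. Let $\psi_l(\epsilon;P)$ and $\psi_u(\epsilon;P)$ be the infimum and supremum of $\psi$ over all causal laws that satisfy (1) and have observed distribution $P$. Replacing $Y$ by $1-Y$ turns lower bounds into upper bounds, so we focus on $\psi_u$.

A candidate unconfounded group is a measure $\nu\le P$. Let $e_t^\nu(da\mid H_t)$ be its treatment kernel, and let $\rho_t$ be the density of the absolutely continuous part of $g_t$ with respect to $e^\nu_t$. Put
$$
W_\nu=\prod_t\rho_t(H_t,A_t),\qquad \gamma=\prod_tg_t(\{A_t\}\mid H_t),
$$
and define $W'_\nu$ and $\gamma'$ from $g'$ in the same way. For a mean, set $W_\nu'=\gamma'=0$. Finally, let
$$
w_\nu=W_\nu(1-Y)+W'_\nu Y,\qquad c=\gamma(1-Y)+\gamma'Y,\qquad G(\nu)=\nu(w_\nu).
$$
Then $0\le c\le1$ and $0\le G(\nu)\le B|\nu|$. Under positivity, $1-G(P)$ is the g-formula of Robins [1986].

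**Lemma 1.** *Let $v(\nu)=1-G(\nu)-(P-\nu)(c)$. Then*
$$
\psi_u(\epsilon;P)=\sup\{v(\nu):\ \nu\le P,\ |\nu|\ge1-\epsilon\}.
$$

This problem is not convex, because removing units changes the propensity scores of those who remain. We study its penalized form, in which each removed unit has a price $\lambda\ge0$:
$$
L_\lambda(P)=\inf_{\nu\le P}\{G(\nu)+(P-\nu)(\lambda+c)\}\in[0,1+\lambda].
$$
Lemma 1 gives
$$
\psi_u(\epsilon;P)\le1+\lambda\epsilon-L_\lambda(P). \tag{2}
$$
Under Assumption 2, for each $\epsilon>0$ some $\lambda$ gives equality (Appendix A).

To compare two observed distributions, define
$$
\angle(P,P')=\arccos\int\sqrt{dP\,dP'},\qquad \delta(P,P')=\sin\angle(P,P').
$$
The number $\delta(P,P')$ is at most the Hellinger distance $\{\int(\sqrt{dP}-\sqrt{dP'})^2\}^{1/2}$.

**Theorem 1 (Stability of the sharp bounds).** *Let $\psi$ be a mean or a contrast, let $T$ be arbitrary, and let $P,P'$ be any two observed distributions.*

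*(a) For every $\lambda\ge0$,*
$$
\left|\arcsin\sqrt{\frac{L_\lambda(P)}{1+\lambda}}-\arcsin\sqrt{\frac{L_\lambda(P')}{1+\lambda}}\right|\le\angle(P,P').
$$

*(b) If $P$ satisfies Assumption 2 and $\delta=\delta(P,P')$, then for every $\epsilon\ge0$,*
$$
\psi_u(\epsilon;P')\le\psi_u(\epsilon+\delta;P)+\delta,\qquad \psi_l(\epsilon;P')\ge\psi_l(\epsilon+\delta;P)-\delta. \tag{3}
$$

Part (a) is exactly the inequality satisfied by the probability of a fixed event. It is attained for every $\lambda$ (Section 4.1). Its first consequence concerns confounding that affects everyone. Below, $I(\cdot\,;\cdot\mid\cdot)$ denotes conditional mutual information.

**Corollary 1 (Diffuse confounding).** *Let $P$ satisfy Assumption 2. Consider any causal law with observed distribution $P$ and $\Pr(S=0)\le\epsilon$, which need not satisfy the independence in (1). Put $\iota=\sum_tI(A_t;U\mid H_t,S=1)$. Then*
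$$
\psi_l(\epsilon+\sqrt\iota;P)-\sqrt\iota\ \le\ \psi\ \le\ \psi_u(\epsilon+\sqrt\iota;P)+\sqrt\iota .
$$

*Remark 1.* The idea behind Theorem 1 is as follows. The gradient of $G$ at $\nu$ is the augmented weighted outcome
$$
D_\nu=w_\nu-\sum_t\{\mathbb E_\nu(w_\nu\mid H_t^+)-\mathbb E_\nu(w_\nu\mid H_t)\},
$$
which is an orthogonal projection of $w_\nu$ [Robins et al., 1994]. At an optimal $\nu$, no retained unit has influence above its price, so $D_\nu\le1+\lambda$. This bound is only one-sided. But $w_\nu\ge0$, so formally
$$
\nu(D_\nu^2)=\nu(D_\nu w_\nu)\le(1+\lambda)G(\nu).
$$
The least favorable group therefore has a well-behaved g-formula, even when the population does not.

*Remark 2.* Leaving $S$ unrestricted is essential. Take $T=1$, a constant propensity $p$, and $Y=0$ among controls. Let the treated have $Y=0$ under $P$ and $Y=1$ under $P'$. The adjusted effects are $0$ and $1$, while $\delta\le\sqrt{2p}$. The restricted bounds of Bonvini and Kennedy [2022] lie within $\epsilon$ of the adjusted effect, so they violate (3) for small $p$.

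*Remark 3.* Corollary 1 does not say that the true law has a large unconfounded group. With no informative covariates, let $U$ be a uniformly chosen fraction $q$ of the $2^T$ binary treatment sequences. Let the actual sequence be uniform outside $U$. Then $\iota=-\log(1-q)$ for $S\equiv1$. If an unconfounded group uses $k$ sequences, its members' sets $U$ must miss all $k$. Its size is therefore at most $k(1-q)^{k-1}2^{-T}\le2^{-T}/q$.

### 2.1 The One-Number Summary

For a contrast, Bonvini and Kennedy [2022] summarize robustness by the fraction at which the bounds reach zero:
$$
\epsilon_0(P)=\inf\{\epsilon:\psi_l(\epsilon;P)\le0\le\psi_u(\epsilon;P)\}.
$$
Let $\mathcal N=\{P':\psi_l(0;P')\le0\le\psi_u(0;P')\}$. These are the distributions whose bounds contain zero even without confounding.

**Theorem 2.** *Let $\psi$ be a contrast and let $P$ satisfy Assumption 2.*

*(a) For every $P'$, $\ \epsilon_0(P)\le\epsilon_0(P')+2\delta(P,P')$.*

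*(b) $\epsilon_0(P)/2\le\inf_{P'\in\mathcal N}\delta(P,P')\le2\sqrt{\epsilon_0(P)}$.*

*(c) If a causal law as in Corollary 1 has $\psi=0$, then $\epsilon_0(P)\le\epsilon+2\sqrt\iota$.*

*(d) Suppose treatments are binary. If a causal law with observed distribution $P$ has $\psi=0$, and its odds of $A_t=1$ given $(H_t,U)$ vary with $U$ by a factor of at most $\Gamma_t$, then $\sum_t(\log\Gamma_t)^2\ge8\epsilon_0(P)^2$.*

By (c) and (d), $\epsilon_0$ certifies robustness under sensitivity models that the analyst never fitted. Part (b) also gives it a statistical meaning. Distinguishing two laws at distance $\delta$ takes on the order of $\delta^{-2}$ observations. Hence distinguishing $P$ from the hardest single member of $\mathcal N$ takes between order $1/\epsilon_0$ and order $1/\epsilon_0^2$ observations, at any horizon.

### 2.2 Computing the Bounds

The next assumption is used only in Proposition 1 and Theorem 5.

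**Assumption 3 (Atomless follow-up).** For each $t\le T$, the law of $X_t$ given $H_{t-1}^+$ almost surely has no atoms.

**Proposition 1.** *Suppose treatments take finitely many values and Assumption 3 holds. Set $V_{T+1}(O;m,\omega)=\{m+(1-\omega)c\}_+$ and*
$$
V_t(H_t;m,\omega)=\sup_e\ \inf_{(m_a)}\ \sum_{a:e_a>0}\mathbb E\{\mathbb 1(A_t=a)\,V_{t+1}(H_{t+1};m_a,\omega/e_a)\mid H_t\},
$$
*where $e$ ranges over probability vectors and the real numbers $m_a$ satisfy $\sum_ae_am_a=m$. Then*
$$
L_\lambda(P)=\lambda+P(c)-\mathbb E\,V_1(X_1;\lambda,1).
$$

The search over subgroups thus becomes a backward recursion that adds two real variables to the history. If Assumption 3 fails, the recursion and (2) still give valid bounds. Indeed, appending independent uniform noise to each $X_t$ preserves (1) and leaves the recursion unchanged.

## 3 Estimation & Inference

### 3.1 Plug-in Estimators and Confidence Bands

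Theorem 1 lets us treat estimation error as an additional confounded fraction. Any Hellinger error bound for an estimator of $P$ can be used. Here is a version for maximum likelihood.

**Theorem 3.** *Let $P$ belong to a class of densities that all satisfy Assumption 2. Suppose the class is covered by $N$ brackets of $L_1$ width at most $n^{-2}$, and let $\widehat P$ maximize the likelihood over it. Put $r=[2\{1+\log(N/\alpha)\}/n]^{1/2}$ and*
$$
\widehat C(\epsilon)=[\psi_l(\epsilon+r;\widehat P)-r,\ \psi_u(\epsilon+r;\widehat P)+r].
$$
*With probability at least $1-\alpha$, simultaneously for all $\epsilon\ge0$ and all means and contrasts,*
$$
[\psi_l(\epsilon;P),\psi_u(\epsilon;P)]\subseteq\widehat C(\epsilon)\subseteq[\psi_l(\epsilon+2r;P)-2r,\ \psi_u(\epsilon+2r;P)+2r].
$$
*On the same event, $|\epsilon_0(\widehat P)-\epsilon_0(P)|\le2r$ for all contrasts.*

For example, suppose the log densities are uniformly Lipschitz in a parameter in $[0,1]^k$, with a constant polynomial in $T$. Then $\log N=O\{k\log(knT)\}$, and the horizon enters only through a logarithm.

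Taking $\epsilon=0$ gives an honest interval for an unconfounded study without positivity. Its length is controlled by the sensitivity curve at $2r$. In this sense the curve bounds the modulus of continuity [Donoho and Liu, 1991] of the g-formula.

### 3.2 Efficiency Bounds and Weak Convergence

Consider submodels $(1+zb)P$, with $b$ bounded, nonzero and of mean zero. If a functional has derivative $\dot\theta$ at $z=0$, its Cramér–Rao bound in the submodel is $\dot\theta^2/P(b^2)$. When the functional has an influence function, the supremum of these numbers is its nonparametric efficiency bound.

**Theorem 4.** *Let $P$ satisfy Assumption 2.*

*(a) In every such submodel in which the derivative exists, the Cramér–Rao bound for $\psi_u(\epsilon;\cdot)$, $0<\epsilon\le1$, is at most $B^2/\epsilon$. For a contrast, the corresponding bound for $\epsilon_0$ is at most $1$.*

*(b) Let $\{P_\theta\}$ be a model on an open subset of $\mathbb R^k$ whose members satisfy Assumption 2. Suppose $\theta\mapsto\sqrt{p_\theta}$ is continuously differentiable in $L_2$, the Fisher information $\mathcal I_\theta$ is nonsingular, and $\sqrt n(\widehat\theta-\theta)\rightsquigarrow N(0,\mathcal I_\theta^{-1})$. For a contrast and Lebesgue-almost every $\theta$,*
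$$
\sqrt n\{\epsilon_0(P_{\widehat\theta})-\epsilon_0(P_\theta)\}\rightsquigarrow N(0,\sigma_\theta^2),\qquad\sigma_\theta^2\le1 .
$$

At such $\theta$, the interval $\widehat\epsilon_0\pm1.96/\sqrt n$ has asymptotic coverage of at least 95%, whatever the horizon and the overlap.

In larger models, $L_\lambda$ can be estimated with an influence function and then inserted in (2). For $\nu=sP$ with $0\le s\le1$, define
$$
\varphi_{s,P}=sD_\nu+(1-s)(\lambda+c).
$$
Let $\widehat P$ combine the true law of $X_1$ with an estimate of the law of $O$ given $X_1$, fitted on an independent sample. The minimization defining $L_\lambda$ separates over $X_1$, so the law of $X_1$ need not be known. Let $\mathbb P_n$ denote the empirical measure.

**Proposition 2.** *Fix $T$ and $\lambda$. Suppose $L_\lambda(P)$ and $L_\lambda(\widehat P)$ are attained at $sP$ and $\widehat s\widehat P$. Write $\varphi=\varphi_{s,P}$, $\widehat\varphi=\varphi_{\widehat s,\widehat P}$ and $r=\|d\widehat P/dP-1\|_\infty$, with norms taken under $P$. If*
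$$
\|\widehat\varphi-\varphi\|_2=o_P(1),\qquad r(r+\|\widehat\varphi-\varphi\|_1)=o_P(n^{-1/2}),
$$
*then $\sqrt n\{\mathbb P_n(\widehat\varphi)-L_\lambda(P)\}\rightsquigarrow N(0,\sigma^2)$, with $\sigma^2\le L_\lambda(P)\{1+\lambda-L_\lambda(P)\}$.*

These are high-level conditions. They play the role of the margin and rate conditions in Bonvini and Kennedy [2022], and they can fail when the optimal group is not unique.

## 4 Illustrations

### 4.1 A Case of Equality

Let $T=1$, let $X_1$ be uniform and independent of $A_1\sim\text{Bernoulli}(p)$, and let $Y=0$. The target is the mean under treatment. In each stratum it is optimal either to remove all treated units or to keep them all. Hence
$$
L_\lambda=\min\{(1+\lambda)p,\ p+\min(1,\lambda)(1-p)\}.
$$
For $p\le\min\{1/2,1/(1+\lambda)\}$ this gives $L_\lambda/(1+\lambda)=p$. Theorem 1(a) is an equality between any two such laws.

For $\epsilon<p<1/2$, minimizing (2) gives $\psi_u(\epsilon)=\epsilon(1-p)/p$. The Cramér–Rao bound in this family is $\epsilon^2(1-p)/p^3$, which tends to $(1-\epsilon)/\epsilon$ as $p\downarrow\epsilon$. For means and $\epsilon<1/2$, Theorem 4(a) is therefore sharp up to the factor $1-\epsilon$.

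### 4.2 Perturbations in Total Variation

A confounded fraction resembles a total variation distance, so one might expect (3) to follow from a triangle inequality in that distance. The next result shows that no horizon-free Lipschitz bound of that kind exists.

**Theorem 5.** *Consider means under deterministic policies, and distributions $P,P'$ that both satisfy Assumption 3. Let $\tau$ be their total variation distance.*

*(a) For each $0<\beta<3/4$ there is a constant $C_\beta$, depending only on $\beta$, such that (3) holds with $\delta=C_\beta\tau^\beta$.*

*(b) For $\beta>4/5$ there is no such constant.*

## 5 Discussion

For bounded outcomes and atomless baseline covariates, one curve measures a study's sensitivity to a confounded fraction, to diffuse confounding and to estimation error. The conversions hold without positivity and with the same constants at every horizon. They depend on leaving the confounded group unrestricted.

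Some questions remain. Theorem 5 locates a critical exponent in $[3/4,4/5]$ but does not determine it. For two policies that can share a first treatment, subtracting our bounds on their means is valid but need not be sharp. We have also not given primitive conditions for root-$n$ estimation in large nonparametric models, or an analogue of Proposition 2 for growing $T$.

## A Proof of Lemma 1

The quantity $1-\psi$ is the expected loss $1-Y^g$ for a mean, and the expected loss $(1-Y^g)+Y^{g'}$ for a contrast.

*Validity.* Let $\nu=\Pr(O\in\cdot,\,S=1)$. Given $S=1$ and $U$, the actual treatments are drawn from the kernels $e_t^\nu$. The policy draws them from $g_t\ge\rho_te_t^\nu$. Losses are nonnegative, so this group contributes at least $G(\nu)$.

For a unit with $S=0$, the policy $g$ reproduces the actual treatments, and hence the actual outcome, with probability $\gamma$. The same holds for $g'$ and $\gamma'$. This group therefore contributes at least $(P-\nu)(c)$.

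*Sharpness.* Fix $\nu\le P$. The zero-loss outcome is $y^\circ=1$ for a mean and $y^\circ=\mathbb 1\{a_1\in\mathcal A(X_1)\}$ for a contrast. Let $\Pr(S=1)=|\nu|$, and include $S$ in $U$.

When $S=1$, let $U$ contain independent uniform variables that generate each $X_t$ from its conditional law under $\nu$. Draw the actual treatments from $e_t^\nu$. The measurable Lebesgue decomposition gives $e_t^\nu$-null sets that carry the singular parts of $g_t$ and $g_t'$. If a treatment sequence enters one of these sets, replace its outcome by $y^\circ$. This group has observed measure $\nu$ and contributes exactly $G(\nu)$.

When $S=0$, let $U$ contain a record drawn from $P-\nu$, normalized. The actual treatments are those in the record, and the covariates equal those in the record under every intervention. The outcome is the recorded one under the recorded sequence and $y^\circ$ otherwise. This group contributes exactly $(P-\nu)(c)$. ∎

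We record two facts for later use. When $\nu$ is clear, write $f_t=\mathbb E_\nu(f\mid H_t)$ and $f_t^+=\mathbb E_\nu(f\mid H_t^+)$.

**Change of measure.** For bounded $\ell\ge0$, the kernel $e_t^{\ell\nu}$ has density $\ell_t^+/\ell_t$ with respect to $e_t^\nu$. Therefore
$$
G(\ell\nu)=\nu\Big(\ell\,w_\nu\prod_t\frac{\ell_t}{\ell_t^+}\Big), \tag{4}
$$
where the integrand is zero on $\{\ell=0\}$.

**Splicing.** Lyapunov's theorem says that a finite-dimensional atomless vector measure has convex range. The triple $(|\nu|,G(\nu),\nu(c))$ is additive over disjoint sets of values of $X_1$. Under Assumption 2, we can therefore attain any convex combination of the triples of $\nu_0,\nu_1\le P$, by using $\nu_1$ on a suitable set and $\nu_0$ on its complement.

It follows that $\psi_u(\cdot\,;P)$ is concave as well as nondecreasing. Since $1-L_\lambda=\sup_{\epsilon\ge0}\{\psi_u(\epsilon)-\lambda\epsilon\}$, any supergradient $\lambda$ at $\epsilon>0$ gives equality in (2).

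## B Proof of Theorem 1

Fix $\lambda$, and write $L=L_\lambda$, $K=1+\lambda$ and $k=\lambda+c\in[0,K]$. For $0\le s\le1$, let
$$
J(s;P)=G(sP)+P\{(1-s)k\},
$$
so that $L(P)=\inf_sJ(s;P)$. The function $D_\nu$ is integrable, with $\nu(D_\nu)=G(\nu)$. Hence $P(\varphi_{s,P})=J(s;P)$.

**Lemma 2.** *There is a constant $C_T$, depending only on $T$, such that for $|\nu|\le1$ and $\|b\|_\infty\le1/2$,*
$$
|G\{(1+b)\nu\}-\nu\{(1+b)D_\nu\}|\le C_T\|b\|_\infty^2 .
$$
*In particular, $|J(s;P')-P'(\varphi_{s,P})|\le C_T\|b\|_\infty^2$ when $P'=(1+b)P$.*

*Proof.* Take $\ell=1+b$ in (4). The factor multiplying $w_\nu$ is $1+b-\sum_t(b_t^+-b_t)$, up to a uniform error of order $\|b\|_\infty^2$. Move the conditional expectations from $b$ to $w_\nu$, and use $\nu(w_\nu)\le2$. ∎

**Lemma 3.** *If $D_\nu\le K'$ holds $\nu$-almost everywhere for a constant $K'$, then $\nu(D_\nu^2)\le K'G(\nu)$.*

*Proof.* Put $N=K'-D_\nu$ and $M=N+w_\nu$, so that $0\le N\le M$. Consider their conditional expectations along the filtration $H_0^+,H_1,H_1^+,\dots,H_T^+,O$. Writing $w=w_\nu$, we have
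$$
M=K'+\sum_t(w_t^+-w_t).
$$
The martingale of $M$ therefore starts at $K'$ and moves only at treatment steps. The martingale of $N=M-w$ does not move at those steps. The pair is a bi-martingale in the sense of Aumann and Hart [1986].

At each step one factor is known in advance, and both factors are nonnegative. So their product is a martingale, with no need for second moments. Hence $\nu(N^2)\le\nu(NM)=K'\nu(N)$. Substituting $N=K'-D_\nu$ gives the claim. ∎

**Step 1: a nearly optimal group with bounded variance.** The map $s\mapsto J(s;P)$ is lower semicontinuous in $L_1(P)$. To see this, let $s^{(n)}\to s$, and pass to a subsequence along which $s^{(n)}$ and its conditional expectations converge almost surely. Apply (4) with base measure $P$. The integrands converge on $\{s>0\}$ and are nonnegative elsewhere, so Fatou's lemma applies.

Ekeland's [1974] principle applies to any lower semicontinuous function that is bounded below on a complete metric space. For each $\eta>0$, it gives an $s$ such that
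$$
J(s;P)\le L(P)+\eta,\qquad J(s';P)\ge J(s;P)-\eta\|s'-s\|_1\quad\text{for all }s'. \tag{5}
$$
Put $\nu=sP$. For a measurable set $E$, take $s'=s(1-z\mathbb 1_E)$ and let $z\downarrow0$. Lemma 2 gives $\nu\{(D_\nu-k-\eta)\mathbb 1_E\}\le0$. Thus $D_\nu\le K+\eta$ almost everywhere. By convexity of the square and Lemma 3,
$$
P(\varphi_{s,P}^2)\le\nu(D_\nu^2)+(P-\nu)(k^2)\le(K+\eta)J(s;P). \tag{6}
$$

**Step 2: a local inequality.** Let $P(b)=0$ and $\|b\|_\infty\le1/2$. By Lemma 2,
$$
L\{(1+b)P\}\le J(s;P)+P(b\,\varphi_{s,P})+C_T\|b\|_\infty^2. \tag{7}
$$
By (6), the variance of $\varphi_{s,P}$ is at most $J(s;P)\{K+\eta-J(s;P)\}$. Apply the Cauchy–Schwarz inequality and let $\eta\downarrow0$:
$$
L\{(1+b)P\}\le L(P)+\|b\|_2\sqrt{L(P)\{K-L(P)\}}+C_T\|b\|_\infty^2. \tag{8}
$$

**Step 3: continuity for fixed $T$.** Let $P,P'$ have total variation distance $\tau$, let $\nu'\le P'$, and fix $\zeta\in(0,1)$. Write $\nu'\wedge P=\ell^{(T+1)}\nu'$, so that $\nu'(1-\ell^{(T+1)})\le\tau$. For $t=T,\dots,1$, define
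$$
\ell^{(t)}=\ell^{(t+1)}\,\mathbb 1\{\mathbb E_{\nu'}(\ell^{(t+1)}\mid H_t^+)\ge1-\zeta\}.
$$
Markov's inequality gives $\nu'(1-\ell^{(1)})\le(1+1/\zeta)^T\tau$.

The indicators introduced at times $j\le t$ are functions of $H_t^+$. Hence $\mathbb E_{\nu'}(\ell^{(1)}\mid H_t^+)\ge1-\zeta$ wherever $\ell^{(1)}>0$. By (4), the measure $\nu=\ell^{(1)}\nu'\le P$ satisfies $G(\nu)\le(1-\zeta)^{-T}G(\nu')$. Taking the infimum over $\nu'$ gives
$$
L(P)\le(1-\zeta)^{-T}L(P')+2K(1+1/\zeta)^T\tau .
$$
The same holds with $P$ and $P'$ exchanged. Letting $\tau\to0$ and then $\zeta\to0$ shows that $L$ is continuous in total variation.

**Step 4: integration.** Suppose $\alpha=\angle(P,P')>0$. With densities taken with respect to $P+P'$, define
$$
\sqrt{p_\theta}=\frac{\sin(\alpha-\theta)\sqrt p+\sin\theta\sqrt{p'}}{\sin\alpha},\qquad0\le\theta\le\alpha .
$$
This is a unit-speed great circle in $L_2$. The function $u_\theta=(\partial_\theta\sqrt{p_\theta})/\sqrt{p_\theta}$ satisfies
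$$
P_\theta(u_\theta^2)=1,\qquad|u_\theta|\le\max\{\cot\theta,\cot(\alpha-\theta)\},\qquad p_{\theta+z}/p_\theta=(\cos z+u_\theta\sin z)^2 .
$$
Put $f(\theta)=L(P_\theta)$. By (8), for both signs of $z$ and uniformly on compact subsets of $(0,\alpha)$,
$$
f(\theta+z)\le f(\theta)+2|z|\sqrt{f(\theta)\{K-f(\theta)\}}+O(z^2).
$$
Thus $f$ is locally Lipschitz, and $|f'|\le2\sqrt{f(K-f)}$ almost everywhere. The constant $C_T$ has disappeared.

The function $\arcsin\sqrt{f/K}$ is therefore 1-Lipschitz on every open interval where $0<f<K$. By Step 3 it is continuous on $[0,\alpha]$, so it is 1-Lipschitz there. This proves (a).

For (b), assume $\delta>0$. The identity $\sin^2x-\sin^2y=\sin(x-y)\sin(x+y)$ and part (a) give $|L_\lambda(P)-L_\lambda(P')|\le(1+\lambda)\delta$. Choose $\lambda$ to give equality in (2) for $P$ at $\epsilon+\delta$. Then
$$
\psi_u(\epsilon;P')\le1+\lambda\epsilon-L_\lambda(P)+(1+\lambda)\delta=\psi_u(\epsilon+\delta;P)+\delta .
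$$
The lower bound follows by symmetry. ∎

## C Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* Let $Q$ be the given law. Form $Q'$ by keeping the law of $(U,S)$, the maps $R_t$ and the group $S=0$. In the group $S=1$, draw treatments from $Q(A_t\in\cdot\mid H_t,S=1)$. Then $Q'$ satisfies (1) and has the same $\psi$.

The chain rule gives $\mathrm{KL}(Q\|Q')=Q(S=1)\,\iota\le\iota$. Let $P'$ be the observed distribution of $Q'$. Data processing and Jensen's inequality give $\int\sqrt{dP\,dP'}\ge e^{-\iota/2}$, so $\delta(P,P')\le\sqrt\iota$. Now apply (3) to $\psi\in[\psi_l(\epsilon;P'),\psi_u(\epsilon;P')]$. ∎

**Lemma 4.** *Consider a contrast under Assumption 2. If $\nu\le P$ and $v(\nu)<0$, there is $\nu'\le P$ with $v(\nu')=0$ and $|\nu'|\ge|\nu|-|v(\nu)|$.*

*Proof.* Write $\nu=sP$, $P_x=P(\cdot\mid X_1=x)$ and $\nu_x=sP_x$. Call $\{A_1\in\mathcal A(x)\}$ arm 1 and its complement arm 0. Let $r_1,r_0$ be their $\nu_x$-masses, and let $r=r_0+r_1$. Define $u_1,u_0\in[0,1]$ by
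$$
ru_1=\nu_x\{W_\nu(1-Y)\},\qquad ru_0=\nu_x(W'_\nu Y),
$$
taking both to be zero if $r=0$. The stratum contributes $(P_x-\nu_x)(1-c)+r(1-u_0-u_1)$ to $v(\nu)$.

If $u_0+u_1\le1$, this contribution is nonnegative, and we leave the stratum alone. Otherwise we remove its smaller arm, say arm 1. This makes $u_1$ zero and leaves $u_0$ unchanged, so the contribution becomes nonnegative. It increases by
$$
r_1-\nu_x(c\,;\text{arm 1})+r_0(1-u_0)-r(1-u_0-u_1).
$$
On arm 1 we have $\gamma=W_\nu\prod_te_t^\nu(\{A_t\}\mid H_t)\le(r_1/r)W_\nu$. Hence $\nu_x(c\,;\text{arm 1})\le r_1u_1$. The increase is thus at least $r_0u_1+r_1u_0\ge r_1$, which is the mass removed.

The resulting measure $\nu^*$ satisfies $v(\nu^*)\ge0$ and $v(\nu^*)-v(\nu)\ge|\nu|-|\nu^*|$. Splice $\nu$ and $\nu^*$ to reach the value zero. ∎

*Proof of Theorem 2.* (a) Let $\epsilon>\epsilon_0(P')$. By (3), $\psi_u(\epsilon+\delta;P)\ge-\delta$. By Lemmas 1 and 4, $\psi_u(\epsilon+2\delta+\eta;P)\ge0$ for every $\eta>0$. The same argument applies to $\psi_l$.

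(b) The first inequality follows from (a). For the second, we may assume $0<\epsilon_0<1/4$ and, by symmetry, $v(P)<0$. Fix $\epsilon\in(\epsilon_0,1)$. Apply Lemma 1 at a fraction strictly between $\epsilon_0$ and $\epsilon$, followed by Lemma 4 or by splicing with $P$. This gives $\nu$ with $|\nu|\ge1-\epsilon$ and $v(\nu)=0$.

The law $\bar\nu=\nu/|\nu|$ is within $\epsilon$ of $P$ in total variation, and
$$
G(\bar\nu)=1+(P-\nu)(1-c)/|\nu|\in[1,(1-\epsilon)^{-1}].
$$
By Lyapunov's theorem, some set of baseline values carries the share $1-1/G(\bar\nu)\le\epsilon$ of both the mass and $G(\bar\nu)$. Replace $Y$ by $y^\circ$ on this set. The new law $P'$ has $G(P')=1$, so $\psi_u(0;P')=0$ and $P'\in\mathcal N$. Its total variation distance from $P$ is at most $2\epsilon$, and hence $\delta(P,P')^2\le4\epsilon$.

(c) Apply (a) to the law $P'$ from the proof of Corollary 1, which has $\epsilon_0(P')\le\epsilon$.

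(d) Two Bernoulli laws whose logits differ by $x$ have Kullback–Leibler divergence at most $x^2/8$. Mutual information is at most the average divergence from any fixed law. Given $H_t$, choose the law at the midpoint of the range of logits. This gives $I(A_t;U\mid H_t)\le(\log\Gamma_t)^2/32$. Apply (c) with $S\equiv1$. ∎

## D Proof of Proposition 1

With finite treatments, $w_\nu=c/\prod_te_t^\nu(A_t\mid H_t)$. Define
$$
\widetilde V_t(h;m,\omega)=\sup_{\mu\le P(\cdot\mid H_t=h)}\mu\Big\{m+c-\omega c\Big/\prod_{j\ge t}e_j^\mu(A_j\mid H_j)\Big\}.
$$
The objective separates over histories, and its constraint set and value are Borel in $(h,\mu)$. A Borel problem of this kind has a universally measurable value and universally measurable near-optimal selections [Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50]. So suprema can be exchanged with expectations over histories.

In particular, $L_\lambda=\lambda+P(c)-\mathbb E\,\widetilde V_1(X_1;\lambda,1)$. Clearly $\widetilde V_{T+1}=V_{T+1}$. It remains to check the recursion.

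Fix $h$ and a treatment distribution $e$. A measure with this treatment distribution consists of arms $\mu_a\le P(\cdot\,,A_t=a\mid h)$, for $e_a>0$, with masses $r_a=e_ar$. Its objective is $mr+\sum_ay_a$, where
$$
y_a=\mu_a\Big\{c-(\omega/e_a)\,c\Big/\prod_{j>t}e_j^{\mu_a}(A_j\mid H_j)\Big\}.
$$
For arbitrary masses $r_a$, the infimum of $\sum_am_ar_a$ subject to $\sum_ae_am_a=m$ equals $mr$ if $r_a=e_ar$ for all $a$, and is $-\infty$ otherwise. The optimum for this $e$ is therefore
$$
\sup_{(\mu_a)}\ \inf_{(m_a)}\ \sum_a(m_ar_a+y_a).
$$

For each arm, the attainable pairs $(r_a,y_a)$ form a bounded convex set. Convexity follows from splicing on $X_{t+1}$ if $t<T$, and from linearity if $t=T$.

Taking closures does not change the optimum. If the limiting masses are proportional to $e$ and positive, shrinking each arm by a factor tending to one restores exact proportionality. If they are zero, then $y_a\to0$, because $|y_a|\le(1+\omega B/e_a)r_a$.

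The minimax theorem for a biaffine function on two convex sets, one of them compact, now lets us exchange the supremum and infimum. For fixed $m_a$, the supremum over arm $a$ is
$$
\mathbb E\{\mathbb 1(A_t=a)\widetilde V_{t+1}(H_{t+1};m_a,\omega/e_a)\mid H_t=h\}.
$$
Maximizing over $e$ gives the recursion. ∎

## E Proofs for Section 3

*Proof of Theorem 3.* We use the standard bracketing argument [see Wong and Shen, 1995]. Suppose a bracket with upper envelope $u$ contains a density $p'$ with $\delta(P',P)>r$. Since $\sqrt u\le\sqrt{p'}+\sqrt{u-p'}$,
$$
\int\sqrt{up}\le1-r^2/2+1/n .
$$
By Markov's inequality, the event $\prod_iu(O_i)/p(O_i)\ge1$ has probability at most $e^{1-nr^2/2}=\alpha/N$. Hence $\delta(\widehat P,P)\le r$ with probability at least $1-\alpha$. On that event, apply Theorems 1(b) and 2(a) in both directions. ∎

*Proof of Theorem 4.* (a) For $P_z=(1+zb)P$, we have $\angle(P_z,P)=|z|\|b\|_2/2+o(z)$. The claim for $\epsilon_0$ follows from Theorem 2(a).

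For $\psi_u$, choose $\lambda$ to give equality in (2), and write $L=L_\lambda(P)$. By (2) and Theorem 1(a), for both signs of $z$,
$$
\psi_u(\epsilon;P_z)-\psi_u(\epsilon;P)\le L-L_\lambda(P_z)\le|z|\|b\|_2\sqrt{L(1+\lambda-L)}+o(z).
$$
Since $\psi_u\le1$, we have $\lambda\epsilon\le L\le G(P)\le B$. Therefore
$$
L(1+\lambda-L)\le L+L^2(1/\epsilon-1)\le B^2/\epsilon .
$$

(b) By Theorem 2(a), $\theta\mapsto\epsilon_0(P_\theta)$ is locally Lipschitz. By Rademacher's theorem it is differentiable almost everywhere. The same bound shows that its gradient satisfies $(a^\top\nabla\epsilon_0)^2\le a^\top\mathcal I_\theta a$ for all $a$. Hence $\nabla\epsilon_0^\top\mathcal I_\theta^{-1}\nabla\epsilon_0\le1$, and the delta method applies. ∎

*Proof of Proposition 2.* Lemma 2, applied in both directions, gives
$$
P(\varphi)\le J(\widehat s;P)\le P(\widehat\varphi)+O(r^2),\qquad
\widehat P(\widehat\varphi)\le J(s;\widehat P)\le\widehat P(\varphi)+O(r^2).
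$$
Also $|(P-\widehat P)(\widehat\varphi-\varphi)|\le r\|\widehat\varphi-\varphi\|_1$. Together these give $P(\widehat\varphi-\varphi)=o_P(n^{-1/2})$.

Conditionally on the training sample, Chebyshev's inequality gives $(\mathbb P_n-P)(\widehat\varphi-\varphi)=o_P(n^{-1/2})$. The central limit theorem applies to $\mathbb P_n(\varphi)$. The variance bound is (6) with $\eta=0$. ∎

## F Proof of Theorem 5

### F.1 The Upper Bound

Let $p=1/(1-\beta)\in(1,4)$. Take $\nu=sP$ from (5), and put $w=w_\nu$ and $K'=K+\eta$. Let $F$ indicate that the unit follows the policy at all times, so that $w=wF$. Let
$$
M_t=K'+\sum_{j\le t}(w_j^+-w_j).
$$
By the proof of Lemma 3, $M_t\ge0$ and $|D_\nu|\le K'+M_T$.

**A stronger optimality condition.** We claim that, $\nu$-almost everywhere,
$$
w_t\le F_tM_{t-1}. \tag{9}
$$
Suppose not. Then, for some $C$, there is a set in $\sigma(H_t)$ of positive mass on which $w_t-F_tM_{t-1}\ge1/C$, and on which $w_t$ and all $w_j,w_j^+$ with $j<t$ are at most $C$. The measure $\nu$ inherits Assumption 3. So for each $\theta>0$, this set has a subset $E\in\sigma(H_t)$ of positive mass with $\nu(E\mid H_{t-1}^+)\le\theta$.

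Put $b=F\mathbb 1_E$ and use $\ell=1-b$ in (4). We have $w(1-b)=w\mathbb 1_{E^c}$. Off $E$, the factors with $j\ge t$ equal one. For $j<t$, both $b_j$ and $b_j^+$ are at most $\theta$, and both $\nu(wb_j)$ and $\nu(wb_j^+)$ are at most $C\nu(E)$. Expanding the product gives
$$
G\{(1-b)\nu\}-G(\nu)+K'\nu(b)=\nu\{(F_tM_{t-1}-w_t)\mathbb 1_E\}+O\{\theta\,\nu(E)\}.
$$
The left side is nonnegative by (5), while the right side is negative for small $\theta$. This proves (9).

If the unit has followed the policy through time $t$, then $w_t^+=w_t/e$ and $F_t^+=F_t/e$, where $e$ is the propensity of the prescribed treatment. By (9),
$$
M_t\le M_{t-1}\exp(F_t^+-F_t).
$$
Otherwise $F_t^+=0$ and $M_t\le M_{t-1}$.

**A moment bound.** We use Burkholder's [1984] method of constructing a supermartingale. Let $a(x)=xe^{-4x}$ on $[0,1/2]$ and $a(x)=e^{-2}(1-x)$ on $[1/2,1]$. This function is concave and continuously differentiable, and it satisfies $a-xa'\ge4xa$. Put
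$$
\Phi(x)=1+C\{a(x)+\zeta x\log(1/x)\}.
$$
Then $\Phi$ is concave, $\Phi\ge\Phi(0)=1$, and
$$
\Phi-x\Phi'-px\Phi-1\ge x\Big(C\big[(4-p)a(x)+\zeta\{1-px\log(1/x)\}\big]-p\Big).
$$
For small $\zeta>0$, the square bracket is positive on $[0,1]$: its second term is positive near the endpoints, and $a$ is bounded away from zero elsewhere. We then choose $C$ to make the right side nonnegative. Both choices depend only on $p$.

It follows that $(e^{px}\Phi/x)'\le-e^{px}/x^2$. Integrating gives, for $0<x\le y\le1$,
$$
\frac xy\,e^{p(y-x)}\Phi(y)+1-\frac xy\le\Phi(x).
$$
With $x=F_t$ and $y=F_t/e$, this shows that $\mathbb E_\nu\{M_t^p\Phi(F_t^+)\mid H_t\}\le M_{t-1}^p\Phi(F_t)$. The case $F_t=0$ is immediate. At covariate steps $M$ does not move, and concavity of $\Phi$ applies.

Hence $\nu(M_T^p)\le K'^p\max\Phi$. Convexity then gives $\|\varphi_{s,P}\|_p\le C_pK'$, with $C_p$ depending only on $p$.

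**Integration.** Hölder's inequality in (7) now gives (8) with its middle term replaced by $C_pK\|b\|_{1/\beta}$. Apply this along $P_z=(1-z)P+zP'$, which satisfies Assumption 3.

The score $d(P'-P)/dP_z$ has $L_1(P_z)$ norm $2\tau$ and is bounded by $1/\min(z,1-z)$. Its $L_{1/\beta}(P_z)$ norm is thus at most $(2\tau)^\beta\min(z,1-z)^{-1/p}$, which is integrable in $z$. Integrating as in Step 4 of Appendix B gives
$$
|L_\lambda(P)-L_\lambda(P')|\le(1+\lambda)C_\beta\tau^\beta .
$$
The last paragraph of Appendix B then gives (3). ∎

### F.2 The Lower Bound

Fix a small $h>0$ and put $z=(1-13h/5)/(1-2h)<1$. All units start active. At stage $t$, an active unit does one of three things.

- With probability $h$, it deviates from the policy and has loss $1-Y=0$.
- With probability $h$, it follows the policy and exits. It then follows the policy at all later times and has loss $z^{t-1}$.
- With probability $1-2h$, it follows the policy and stays active.

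Exit at stage $t$ is revealed by $X_{t+1}$. Units still active after stage $T$ have loss $(5/8)z^T$. Each $X_t$ with $t\le T$ also contains independent uniform noise. Call this law $P$.

Consider a submeasure of the conditional law of the units active at a given stage. Let $x$ be its removed mass. Let $G$ be its value, with weights counted from that stage and losses divided by the current power of $z$. We claim that, for $h$ small enough,
$$
G\ge\chi(x):=0.625-1.55x+0.55x^2 . \tag{10}
$$

After stage $T$ this holds because $G=0.625(1-x)\ge\chi(x)$. Averaging over the noise preserves (10), since $\chi$ is convex.

For the backward step, suppose the continuing units have the pair $(x,G)$. Remove mass $y\le h$ from the exits and mass $y'\le h$ from the deviators. The new pair is
$$
\tilde x=(1-2h)x+y+y',\qquad
\tilde G=\{h-y+(1-13h/5)G\}\Big\{1+\frac{h-y'}{1-h-(1-2h)x-y}\Big\}.
$$
Since $\chi<0$ on $[0.49,1]$, we may assume $\tilde x\le0.49$. Then $x\le1/2$ and $-\chi'(\tilde x)\ge1.011$.

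Replace $G$ by $\chi(x)$, which can only decrease $\tilde G$, and put $\Delta=\tilde G-\chi(\tilde x)$. Uniformly on this region,
$$
\partial_y\Delta\ge1.011-1-O(h),\qquad\partial_{y'}\Delta\ge1.011-0.625-O(h).
$$
So it suffices to take $y=y'=0$. There $\Delta$ is a smooth function of $(h,x)$ that vanishes when $h=0$ and when $x=0$. Differentiating in $h$ gives
$$
\Delta=hx\Big\{\frac{0.005+0.39x-0.77x^2}{1-x}+O(h)\Big\}.
$$
The numerator is at least $0.005$ on $[0,1/2]$. This proves (10) for all small $h$, uniformly in $T$.

By Lemma 1 and (10), $\psi_u(\epsilon;P)\le3/8+2\epsilon$. With nothing removed, the recursion gives $G(P)=5/8$.

Obtain $P'$ by setting the loss to zero for the units still active after stage $T$. Then
$$
\tau=(1-2h)^T,\qquad\psi_u(0;P')=\frac38+\frac58\Big(\frac{1-13h/5}{1-h}\Big)^T=\frac38+\frac58\,\tau^{\beta_h},
$$
where $\beta_h\to4/5$ as $h\to0$.

If (3) held with $\delta=C\tau^\beta$, we would have $(5/8)\tau^{\beta_h}\le3C\tau^\beta$ for every $T$. For $\beta>4/5$, choose $h$ with $\beta_h<\beta$ and let $T\to\infty$ to obtain a contradiction. ∎
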